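# Learning nondeterministic transducers: functionality is enough

Claude

*Autonomous unpublished manuscript*

**Abstract** Polynomial learning algorithms for transducers have relied on determinism or unambiguity. We show that these assumptions can be replaced by a condition on outputs alone.

We prove that every functional nondeterministic word transducer, total or partial, can be learned on its domain from random examples and queries. The time is polynomial in the size of the nondeterministic machine, under every distribution. If the transducer annotates its input, yes/no questions suffice. This holds although the domain itself is cryptographically hard to learn.

More generally, if each input has at most $k$ outputs, we learn to produce a list of $k$ words that contains them. This takes polynomial time for every fixed $k$. The number of examples and queries has exponent $O(k)$, which is optimal under a standard cryptographic assumption.

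Nondeterministic node selecting tree transducers, with or without pruning, thus become learnable in polynomial time on documents of bounded depth, and in quasi-polynomial time on all documents.

**Keywords** Grammatical inference · Nondeterministic transducers · Membership queries · Node selection queries · Semidefinite programming

## 1. Nondeterministic wrappers in query induction

Carme, Gilleron, Lemay, and Niehren (2007) represent Web wrappers by *node selecting tree transducers* (NSTTs). An NSTT is an automaton for annotated trees that is *functional*: it accepts at most one annotation of each document. The definition permits nondeterminism, and it permits documents without any annotation. Their learning algorithms, however, require deterministic NSTTs.

This requirement can be costly. Consider a site with $r$ overlapping layouts, each with its own wrapper of $s$ states. Suppose that two wrappers agree whenever both apply. Their union is a functional transducer with $rs$ states, which guesses the layout. An equivalent deterministic transducer may need exponentially many states in $r$.

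Earlier work offers two kinds of positive results:

- *Canonical machines* are learned in time polynomial in the size of a deterministic normal form. This applies to automata (Angluin, 1987), subsequential transducers (Oncina, García, & Vidal, 1993; Vilar, 1996), rational functions (Boiret, Lemay, & Niehren, 2012), and queries stable under pruning (Niehren et al., 2013). The bounds for residual automata also refer to the minimal deterministic automaton (Bollig et al., 2009).
- *Restricted nondeterminism* can be handled directly. Unambiguous automata are learnable as multiplicity automata (Beimel et al., 2000). Boolean functions are learnable when both their DNF and their CNF are small (Bshouty, 1995). The latter result is the closest in spirit to ours, since it too exploits certificates that exclude each other.

Beros and de la Higuera (2014) treat semi-deterministic transducers. Mendoza-Drosik (2020) identifies functional nondeterministic transducers in the limit, with a polynomial procedure under an additional restriction. Algorithms that learn to separate disjoint languages construct deterministic separators (Laumen, Snel, & Vaandrager, 2026).

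Unrestricted nondeterminism meets a known obstacle. Under cryptographic assumptions, nondeterministic automata cannot be predicted even with membership queries (Angluin & Kharitonov, 1995). So one cannot learn *whether* a functional transducer produces an output. We show that one can nevertheless learn *which* output it produces. In the example above, we learn to extract the right nodes from the pages of the site, without learning to recognize its layouts.

Section 2 states the main theorem. Section 3 contains its central ingredient, a compression method for observation tables based on semidefinite programming. Section 4 derives the learning algorithm, and Section 5 applies it to NSTTs. Section 6 gives lower bounds. Numerical precision is treated in the appendix (Section A).

## 2. Transducers and the learning model

### 2.1. Finite-valued transducers

Let $\Sigma$ and $\Gamma$ be finite alphabets, and let $[K]=\{1,\dots,K\}$.

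*Definition 1.* A *transducer* is a nondeterministic finite automaton in which each transition reads at most one letter of $\Sigma$ and writes at most one letter of $\Gamma$. We write $R(u)$ for the set of outputs of its successful runs on $u$. It is *$k$-valued* if $|R(u)|\le k$ for all $u\in\Sigma^*$, and *functional* if it is $1$-valued.

The set $R(u)$ may be empty, and the number of runs is unrestricted.

An *annotator* is a transducer that reads and writes exactly one letter per transition. It is thus an automaton $A$ over $\Sigma\times\Gamma$. Its language $L(A)$ consists of the annotated words $u\times v$ with $v\in R(u)$. We call $u$ the *input* of $u\times v$.

### 2.2. Learning from examples and queries

We consider two kinds of questions to the teacher:

- A *membership query* to an annotator asks whether $u\times v\in L(A)$.
- A *translation query* to a transducer asks for the set $R(u)$.

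An *example* of length at most $\ell$ is a pair $(u,W)$ with $W\subseteq R(u)$, in which all words have length at most $\ell$. The set $W$ may contain one output or all of them. We use the distribution-free model of Valiant (1984).

*Definition 2.* A *learner* for $k$-valued transducers receives the alphabets, a bound $n$ on the number of states, and $\ell,\varepsilon,\delta$. It draws examples of length at most $\ell$ from an unknown distribution $\mathcal D$ and asks queries. It returns a program $H$ that maps each input to a list of at most $k$ words. With probability at least $1-\delta$, this program must satisfy
$$\Pr_{(u,W)\sim\mathcal D}[\,W\not\subseteq H(u)\,]\le\varepsilon .$$
The learner is *polynomial* if both it and $H$ run in time polynomial in $n,\ell,|\Sigma|,|\Gamma|,1/\varepsilon$ and $\log(1/\delta)$.

For $k=1$, the program must return the entire correct output on almost all examples that have one.

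**Theorem 1.** *For every fixed $k$, there is a polynomial learner for $k$-valued annotators with membership queries, and one for $k$-valued transducers with translation queries. Each uses at most*
$$(2n\ell|\Sigma||\Gamma|)^{O(k)}\;\varepsilon^{-1}\log(2/\delta)$$
*examples and queries, where the constant in the exponent is absolute.*

The idea is to learn by elimination. Split the possible outputs into $K=k+1$ classes. For each input, at least one class contains none of its outputs. We learn to name a class that can be discarded without losing an output of the example.

## 3. Compressing observation tables

An observation table records which prefixes are accepted with which suffixes. For a nondeterministic automaton it may have exponentially many distinct rows and exponential rank. Its accepted entries, however, are covered by one rectangle per state.

*Definition 3.* A *$K$-table of width $n$* consists of a finite set $Z$ of columns and, for each $j\in[K]$, a finite set $X_j$ of rows and a set $E_j\subseteq X_j\times Z$ of entries. Each $E_j$ is a union of at most $n$ rectangles, that is, Cartesian products. A map $\sigma:Y\to[K]$ with $Y\subseteq Z$ is *safe* for a row $x\in X_j$ if
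$$(x,y)\in E_j\ \Longrightarrow\ \sigma(y)\ne j\qquad\text{for all }y\in Y .$$

A safe map eliminates one index in every column without contradicting the row. It is otherwise arbitrary. This freedom is needed because a learner cannot predict the entries themselves.

**Proposition 1.** *Given $n$ and a $K$-table of width $n$, but not its rectangles, one can compute a set $Y\subseteq Z$ with $|Y|\le 9(8n)^K$ and a decoder with the following property. It maps every $\sigma:Y\to[K]$ to some $\hat\sigma:Z\to[K]$ that is safe for every row for which $\sigma$ is safe.*

*The decoder is described by $|Z|\,(2n)^{O(K)}$ bits, whatever the number of rows. Its construction and evaluation take polynomial time for fixed $K$.*

### 3.1. From rectangles to subspaces

We replace the unknown rectangles by orthonormal representations in the sense of Lovász (1979).

**Lemma 1.** *For each $j$ one can construct a Euclidean space $\mathcal H_j$, a unit vector $h_j$, and unit vectors $u_e$ for $e\in E_j$, such that:*

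1. *$\langle u_e,h_j\rangle=(2n)^{-1/2}$ for all $e\in E_j$;*
2. *$u_{(x,y)}\perp u_{(x',y')}$ whenever $(x,y')\notin E_j$.*

**Proof:** Say that two entries $(x,y)$ and $(x',y')$ *conflict* if $(x,y')$ or $(x',y)$ is not in $E_j$. Assign each entry to one rectangle that contains it. Let $G^*_{ee'}$ be $1$ if $e$ and $e'$ are assigned to the same rectangle, and $0$ otherwise. This matrix has unit diagonal and vanishes on conflicts.

Let $J$ be the all-ones matrix. By Cauchy–Schwarz over the at most $n$ rectangles, $G^*\succeq J/n$. Hence
$$\tfrac12(G^*+I)-\tfrac1{2n}J\ \succeq\ \tfrac12 I .$$
Semidefinite programming therefore finds a rational symmetric matrix $G$ with unit diagonal and exact zeros on conflicts, such that $G-J/(2n)$ is positive definite (see Section A).

Add a row and a column for $h_j$, with diagonal entry $1$ and all other entries $(2n)^{-1/2}$. By the Schur complement, the resulting matrix is positive definite. It is the Gram matrix of the required vectors. □

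For a column $y$, let $V_y^j$ be the span of the vectors $u_{(x,y)}$ with $(x,y)\in E_j$. Lemma 1 gives
$$(x,y)\in E_j\ \text{ and }\ (x,y')\notin E_j\quad\Longrightarrow\quad u_{(x,y)}\perp V^j_{y'} .\tag{1}$$

### 3.2. Selecting the columns

We work in $\mathcal H_1\otimes\dots\otimes\mathcal H_K$. Let $P_y$ be the orthogonal projection onto $V_y^1\otimes\dots\otimes V_y^K$, and put
$$h=h_1\otimes\dots\otimes h_K,\qquad \kappa=(8n)^{-K/2}.$$
The next lemma is matching pursuit (Mallat & Zhang, 1993) applied to these subspaces.

**Lemma 2.** *One can compute columns $y_1,\dots,y_m$ with $m\le9/\kappa^2$, and a decomposition $h=\tau_1+\dots+\tau_m+r$, such that each $\tau_s$ is in the range of $P_{y_s}$,*
$$\sum_s\|\tau_s\|^2\le1,\qquad\text{and}\qquad \|P_yr\|\le\kappa/3\ \text{ for all }y\in Z .$$

**Proof:** Start with $r=h$. While some column $y$ has $\|P_yr\|>\kappa/3$, take it as the next $y_s$, put $\tau_s=P_yr$, and subtract $\tau_s$ from $r$. Initially $\|r\|^2=1$, and each step decreases $\|r\|^2$ by $\|\tau_s\|^2>\kappa^2/9$. □

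We take $Y=\{y_1,\dots,y_m\}$.

Let $M_s^j$ be the tensor $\tau_s$ written as a matrix, with rows indexed by an orthonormal basis of $\mathcal H_j$ and columns by one of the remaining factors. The column space of $M_s^j$ lies in $V^j_{y_s}$, and its squared Frobenius norm is $\|\tau_s\|^2$.

Put $\Lambda=81K/\kappa^4$. For $y\in Z$ and $\sigma:Y\to[K]$, define
$$\mathsf{score}_j(y,\sigma)=\max_{v\in V_y^j,\ \|v\|\le1}\Big(\langle v,h_j\rangle^2-\Lambda\sum_{s:\,\sigma(y_s)=j}\|v^{\mathsf T}M_s^j\|^2\Big).$$

**Lemma 3.**

1. *If $\sigma$ is safe for $x\in X_j$ and $(x,y)\in E_j$, then $\mathsf{score}_j(y,\sigma)\ge 1/(2n)$.*
2. *For every $y$ and every $\sigma$, some $j$ has $\mathsf{score}_j(y,\sigma)<1/(8n)$.*

**Proof:** For the first claim, take $v=u_{(x,y)}$. If $\sigma(y_s)=j$, then $(x,y_s)\notin E_j$ by safety. By (1), $v$ is orthogonal to $V^j_{y_s}$, so $v^{\mathsf T}M_s^j=0$. Only the term $\langle v,h_j\rangle^2=1/(2n)$ remains.

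For the second claim, suppose that all scores are at least $1/(8n)$, with maximizers $v_1,\dots,v_K$. Then, for each $j$,
$$|\langle v_j,h_j\rangle|\ge(8n)^{-1/2},\qquad \sum_{s:\,\sigma(y_s)=j}\|v_j^{\mathsf T}M_s^j\|^2\le\frac1\Lambda .$$
Let $v=v_1\otimes\dots\otimes v_K$. The first inequality gives $|\langle v,h\rangle|\ge\kappa$.

All factors of $v$ have norm at most $1$, so $|\langle v,\tau_s\rangle|\le\|v_j^{\mathsf T}M_s^j\|$ for every $j$. Using this with $j=\sigma(y_s)$ yields $\sum_s\langle v,\tau_s\rangle^2\le K/\Lambda$. Moreover, $v$ is in the range of $P_y$, so $|\langle v,r\rangle|\le\kappa/3$. By Cauchy–Schwarz,
$$\kappa\le|\langle v,h\rangle|\le\frac\kappa3+\sqrt{\frac{mK}{\Lambda}}\le\frac{2\kappa}3 ,$$
a contradiction. □

### 3.3. Removing the dependence on the rows

The scores already define a correct decoder. Its size, however, grows with the number of rows, which would prevent generalization. We now reduce the dimension. For a symmetric matrix $M$,eq let $\mu(M)=\max_{\|v\|\le1}v^{\mathsf T}Mv$.

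**Lemma 4.** *Let $A_0,\dots,A_m$ be positive semidefinite matrices whose traces sum to at most $T$, where $T\ge1$, and let $0<\zeta\le1$. There are symmetric rational matrices $\hat A_0,\dots,\hat A_m$ of order $O(T^2/\zeta^2)$, with entries of $O(\log((m+2)T/\zeta))$ bits, such that for every $F\subseteq[m]$,*
$$\Big|\mu\Big(A_0-\sum_{s\in F}A_s\Big)-\mu\Big(\hat A_0-\sum_{s\in F}\hat A_s\Big)\Big|\le\zeta .$$

**Proof:** Put $S=\sum_{s=0}^m A_s$ and $\theta=\zeta^2/(36T)$. Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue greater than $\theta$. Its rank is at most $T/\theta$, and $q^{\mathsf T}Sq\le\theta\|q\|^2$ on its kernel.

Let $M=A_0-\sum_{s\in F}A_s$. Applying Cauchy–Schwarz to each $A_s$, and then to the sum over $s$, gives
$$|p^{\mathsf T}Mq|\le(p^{\mathsf T}Sp)^{1/2}(q^{\mathsf T}Sq)^{1/2}$$
for all $p,q$. For $\|v\|\le1$, write $p=\Pi v$ and $q=v-p$. Then
$$|v^{\mathsf T}Mv-p^{\mathsf T}Mp|\le2\sqrt{T\theta}+\theta\le3\sqrt{T\theta}=\zeta/2 .$$
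So restricting all matrices to the range of $\Pi$ changes $\mu$ by at most $\zeta/2$.

Write the restrictions in an orthonormal basis of this range. Round each symmetrically, with error at most $\zeta/(2m+2)$ in operator norm. This changes $\mu$ by at most another $\zeta/2$. □

**Proof of Proposition 1:** Fix $y$ and $j$, and let $Q$ be the orthogonal projection onto $V_y^j$. Put
$$A_0=Qh_jh_j^{\mathsf T}Q,\qquad A_s=\Lambda\,QM_s^j(M_s^j)^{\mathsf T}Q .$$
By Lemma 2, their traces sum to at most $1+\Lambda$. Also,
$$\mathsf{score}_j(y,\sigma)=\mu\Big(A_0-\sum_{s:\,\sigma(y_s)=j}A_s\Big).$$
Apply Lemma 4 with $\zeta=1/(8n)$ and store the resulting matrices. They occupy $(2n)^{O(K)}$ bits for each $y$ and $j$.

Define $\hat\sigma(y)$ to be the least $j$ whose approximate score is below $1/(4n)$. Such an index exists by Lemma 3(2). If $\sigma$ is safe for $x\in X_j$ and $(x,y)\in E_j$, then the approximate score of $j$ is at least $3/(8n)$ by Lemma 3(1). Hence $\hat\sigma(y)\ne j$.

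Evaluating the decoder only requires testing rational matrices for positive definiteness. Its construction is polynomial by Section A. □

## 4. Learning from examples and queries

### 4.1. Eliminators

We chain the decoders along the input word.

**Proposition 2.** *Let $B_1,\dots,B_K$ be nondeterministic automata over $\Sigma\times\Gamma$ with at most $n$ states each. Suppose that no input has an accepted annotation in every one of them. Let $S_j\subseteq L(B_j)$ be finite sets of words of length $\ell$.*

*From these sets and membership queries to the $B_j$, one can compute a map $\mathsf{elim}:\Sigma^\ell\to[K]$ such that*
$$u\times v\in S_j\quad\Longrightarrow\quad\mathsf{elim}(u)\ne j .$$
*It is described by $b=(\ell+1)|\Sigma||\Gamma|^K(2n)^{O(K)}$ bits, and at most $b\,(1+\sum_j|S_j|)$ queries are asked. Construction and evaluation take polynomial time for fixed $K$.*

**Proof:** A *test at position $i$* is a tuple $y=(y^1,\dots,y^K)$ of annotated words of length $\ell-i$ that have the same input. For $a\in\Sigma$ and $\mathbf c\in\Gamma^K$, let $(a,\mathbf c)y$ be the test with components $(a,c_j)y^j$. Let $X_{i,j}$ be the set of prefixes of length $i$ of the words in $S_j$.

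*Construction.* We proceed from right to left. Let $Y_\ell$ contain only the test whose components are empty. Given $Y_{i+1}$, put
$$Z_i=\{(a,\mathbf c)y\mid a\in\Sigma,\ \mathbf c\in\Gamma^K,\ y\in Y_{i+1}\}.$$
Membership queries determine the sets
$$E_{i,j}=\{(x,y)\in X_{i,j}\times Z_i\mid xy^j\in L(B_j)\}.$$

These form a $K$-table of width $n$. Indeed, each state $p$ of $B_j$ contributes the rectangle of pairs $(x,y)$ such that $x$ can lead to $p$ and $y^j$ can be accepted from $p$.

Proposition 1 yields a set $Y_i\subseteq Z_i$ and a decoder. Its bound on $|Y_i|$ does not depend on $|Z_i|$. Thus $|Z_i|\le9|\Sigma||\Gamma|^K(8n)^K$ at every position.

Finally, for each $y\in Y_0$, use queries to find an index $j$ with $y^j\notin L(B_j)$. One exists because the components of $y$ have the same input. Store it as $\sigma_0(y)$.

*Evaluation.* On input $u=a_1\cdots a_\ell$, we compute maps $\sigma_i:Y_i\to[K]$ from left to right. The invariant is that, for every $j$,
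$$x\in X_{i,j}\text{ has input }a_1\cdots a_i\ \text{ and }\ xy^j\in L(B_j)\quad\Longrightarrow\quad\sigma_i(y)\ne j .\tag{2}$$
It holds for $\sigma_0$. Given $\sigma_i$, the decoder produces a map $\hat\sigma_i$ that satisfies (2) on all of $Z_i$.

Fix $y\in Y_{i+1}$ and write $e(\mathbf c)=\hat\sigma_i((a_{i+1},\mathbf c)y)$. We claim that some index $j$ has the following property:
$$\text{for every }c\in\Gamma\text{ there is }\mathbf c\in\Gamma^K\text{ with }c_j=c\text{ and }e(\mathbf c)=j.\tag{3}$$
Otherwise, choose for each $j$ a letter $c_j$ for which (3) fails. Then $e(c_1,\dots,c_K)$ has no possible value. Let $\sigma_{i+1}(y)$ be the least $j$ that satisfies (3).

To check the invariant for this $j$, take a word $x\,(a_{i+1},c)\in X_{i+1,j}$ with input $a_1\cdots a_{i+1}$. Choose $\mathbf c$ for $c$ by (3). Since $x\in X_{i,j}$ and $\hat\sigma_i((a_{i+1},\mathbf c)y)=j$, we have $x\,(a_{i+1},c)\,y^j\notin L(B_j)$, as required.

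Let $\mathsf{elim}(u)$ be the value of $\sigma_\ell$ on the empty test. The claimed property is (2) for $i=\ell$.

Only $\sigma_0$ and the decoders need to be stored, with tests referred to by their indices. The bounds follow from Proposition 1. □

### 4.2. From eliminators to lists

A *question* $(i,c)$, with $i\le\ell$ and $c\in\Gamma$, asks whether a word has the letter $c$ at position $i$. A *question tree* is a binary decision tree with $k$ such questions. It has $K=k+1$ leaves. There are at most $(4\ell|\Gamma|)^k$ question trees.

We pad outputs to length $\ell$ with a new symbol $\#$. Two distinct words of equal length at most $\ell$ over $\Gamma\cup\{\#\}$ differ on some question. Splitting recursively, we see that any $K$ such words are sent to different leaves by some question tree. This tree asks only about their positions.

**Proof of Theorem 1:** Draw $N$ examples. We construct one eliminator for each question tree $\Theta$ and each input length at most $\ell$. Let $O_j$ be the set of outputs that reach leaf $j$ of $\Theta$. It is recognized by an automaton with at most $\ell+1$ states.

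- For an annotator, let $B_j$ accept the words $u\times v\in L(A)$ with $v\in O_j$. One membership query to $A$ answers a query to $B_j$.
- For a general transducer, let $B_j$ accept the inputs $u$ with $R(u)\cap O_j\ne\emptyset$, using a one-letter annotation alphabet. One translation query answers a query to $B_j$.

In both cases, a product construction gives $B_j$ at most $n(\ell+1)$ states. The $O_j$ are $k+1$ disjoint sets, so no input has an output in all of them. Proposition 2 thus applies, with the sets $S_j$ supplied by the sample. For every sample example $(u,W)$, no word of $W$ reaches the leaf $\mathsf{elim}_\Theta(u)$.

On input $u$, the program $H$ maintains a list of words, initially containing only the empty word. It repeats the following $\ell$ times:

1. Replace each word by all its one-letter extensions over $\Gamma\cup\{\#\}$.
2. While more than $k$ words remain, take the first $K$ and a question tree $\Theta$ that separates them as above. Delete the one that reaches $\mathsf{elim}_\Theta(u)$.

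At the end, $H$ erases the symbols $\#$ and returns the list.

For a sample example $(u,W)$, no prefix of a padded word of $W$ is ever deleted. Indeed, the question tree inspects only positions of that prefix, so the prefix and the whole word reach the same leaf. Hence $W\subseteq H(u)$ throughout the sample.

The program $H$ is determined by $b'=(2n\ell|\Sigma||\Gamma|)^{O(k)}$ bits, independently of $N$. We conclude by the Occam argument of Blumer et al. (1987). The probability that some program of this size has error greater than $\varepsilon$, yet agrees with the sample, is at most $2^{b'+1}e^{-\varepsilon N}$. It therefore suffices to take
$$N=\big\lceil\varepsilon^{-1}\big(b'+1+\ln(1/\delta)\big)\big\rceil .$$
The bounds on time and queries follow from Proposition 2. □

## 5. Learning nondeterministic NSTTs and pNSTTs

As in Carme et al. (2007), we encode unranked trees as binary trees by Currying: $a(t_1,\dots,t_r)$ becomes $(\cdots(a@t_1)\cdots)@t_r$.

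The *Strahler number* of a leaf is $0$. That of an inner node is the maximum over its two children, plus one if their numbers are equal. For a Curried document it is at most the nesting depth. It is also at most $\log_2$ of the number of nodes.

**Lemma 5.** *There is an encoding of binary trees by words, with one position per node, that has the following property. For every automaton $A$ on annotated trees with $n$ states, and every $d$, some annotator with at most $(n+1)^{d+1}$ states agrees with $A$ on all trees of Strahler number at most $d$.*

*Each input of this annotator either has no outputs, or denotes a tree and has as outputs exactly its annotations in $L(A)$. A membership query to the annotator needs at most one membership query to $A$.*

**Proof:** Write the tree in postfix notation, visiting a child of larger Strahler number first. Record in the letter of each inner node which child came first.

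The second child has a smaller Strahler number than its parent. By induction, evaluating the expression therefore needs a stack of height at most $d+1$. The annotator keeps such a stack of states of $A$. It rejects words that are ill-formed or exceed this height. The learner can check both conditions itself, and can parse every other word into a tree. □

We recall three ways of selecting nodes.

- An NSTT $A$ is a tree automaton over $\Sigma\times\{0,1\}$ that accepts at most one annotation of each tree. Its query $q_A(t)$ is the set of nodes annotated by $1$, and is empty if no annotation is accepted.
- A *run-based query* selects the nodes at which some successful run of a tree automaton visits a designated state.
- A *pruning NSTT* (pNSTT) accepts annotated trees in which some subtrees are replaced by a symbol $\top$. Two accepted prunings of the same tree must agree on all nodes that both keep.

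None of these automata is assumed deterministic or unambiguous.

**Theorem 2.** *Let the target automaton have $n$ states. Let documents have at most $\ell$ nodes and Strahler number at most $d$. Under every distribution, the following tasks can be solved with probability $1-\delta$, in time polynomial in $(n+1)^{d+1}$, $\ell$, $|\Sigma|$, $1/\varepsilon$ and $\log(1/\delta)$.*

1. *For an NSTT, use completely annotated examples and yes/no questions "is this the correct annotation of $t$?" to learn $H$ with*
$$\Pr[\,q_A(t)\ne\emptyset\text{ and }H(t)\ne q_A(t)\,]\le\varepsilon .$$
2. *For a run-based query $q$ with at most $k$ answers on every tree, where $k$ is fixed, use completely annotated examples and questions "is this node selected?" to learn sets $H(t)$ of at most $k$ nodes with*
$$\Pr[\,q(t)\not\subseteq H(t)\,]\le\varepsilon.$$
3. *For a pNSTT, use trees given with an accepted annotated pruning, and membership queries to $L(A)$, to learn an annotation $H(t)$ of unpruned trees. With probability at least $1-\varepsilon$ over the example, $H(t)$ agrees with its pruning on all kept nodes.*

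**Proof:** For (1), restrict $L(A)$ to annotations that select some node. This at most doubles the number of states. The resulting language consists exactly of the correct annotations of the trees with $q_A(t)\ne\emptyset$. So the permitted questions decide membership in it. Treat examples with $q_A(t)=\emptyset$ as having $W=\emptyset$, and apply Lemma 5 and Theorem 1 with $k=1$.

For (2), an automaton with $2n$ states accepts the trees in which exactly one node is marked and that node is selected. It is $k$-valued, so the same two results apply.

For (3), describe a pruning as an annotation of the whole tree. Kept nodes carry $0$ or $1$, roots of removed subtrees carry $\top$, and their descendants carry $\bot$. One additional state suffices to recognize these descriptions. Pass to words by Lemma 5.

For each length, each position $i$, and $c\in\{0,1\}$, consider the accepted words whose annotation at $i$ is $c$. They are recognized with at most $\ell+1$ times as many states. By the agreement condition, no input occurs for both values of $c$.

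Apply Proposition 2 with $K=2$, and let $H$ label position $i$ with the value that is not eliminated. Then $H$ agrees with the sample, and its size bound does not depend on the sample. The Occam argument applies as before. □

The questions in (1) are the correct labeling queries of Carme et al., without the corrections. In (3), no pruning strategy is given to the learner, and a tree may have exponentially many accepted prunings.

## 6. Limits of learnability

Theorem 1 cannot be strengthened to require $H(u)=R(u)$. Every nondeterministic automaton is a functional annotator with $|\Gamma|=1$, so this would contradict the hardness result of Angluin and Kharitonov (1995). We now establish two further limits.

We assume that *pseudorandom functions exist in* $\mathrm{NC}^1$. These are families of functions $g:\{0,1\}^\lambda\to\{0,1\}$ with formulas of size polynomial in $\lambda$, which no probabilistic polynomial-time oracle algorithm distinguishes from random functions with non-negligible advantage. They exist if factoring Blum integers is hard, or under the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

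Such formulas have branching programs of width five and polynomial length (Barrington, 1989). Following Pitt and Warmuth (1990), we execute one instruction per copy of the input. This gives a polynomial $p=p(\lambda)$ and deterministic automata $F_g$ of polynomial size such that
$$F_g\text{ accepts }x^p\iff g(x)=1 .$$

### 6.1. The exponent must grow with the number of outputs

**Theorem 3.** *Under this assumption, there is $c>0$ such that the following holds for every polynomial-time computable $k=k(n)$ with $1\le k\le\log_2n$. No polynomial learner for $k$-valued annotators uses at most $n^{ck}$ examples and translation queries. This holds for binary alphabets, $\ell=n$ and $\varepsilon=\delta=1/4$, even if every input drawn has exactly one output.*

**Proof:** Let $t=\lfloor\log_2\lambda\rfloor$ and $q=2^t$. A *block* is a string of $kt$ bits, read as a polynomial $z$ of degree less than $k$ over $\mathbb F_q$. Let $G(z)\in\mathbb F_q$ have the bits $g(z,1),\dots,g(z,t)$, where the arguments of $g$ are padded to $\lambda$ bits.

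Inputs consist of $tp$ blocks $z_1,\dots,z_{tp}$ followed by $q$ zeros, indexed by $\mathbb F_q$. An output marks one of these zeros. The mark $\alpha$ is accepted if
$$z_1(\alpha)=\dots=z_{tp}(\alpha)$$
and, in addition, one of the following holds:

- the blocks are not all equal;
- for each $i\le t$, running $F_g$ on the $i$th group of $p$ blocks, each extended by $i$ and the padding, yields bit $i$ of $\alpha$.

An annotator can guess $\alpha$ and evaluate the blocks by Horner's rule. At the same time, it either guesses a bit in which two blocks differ or simulates $F_g$. Its size and the input length are at most $n=\lambda^C$, for a constant $C$ independent of $k$.

If the blocks are not all equal, at most $k-1$ marks are accepted, because distinct polynomials agree on at most $k-1$ points. These marks do not depend on $g$. If all blocks equal $z$, the only accepted mark is $G(z)$. So the annotator is $k$-valued, and each translation query can be answered with at most one evaluation of $G$.

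Draw examples whose blocks all equal a uniformly random $z$. Put $c=1/(2C)$, so that $n^{ck}\le q^k/8$ for large $\lambda$. A distinguisher runs the supposed learner within its time and query bounds. It then draws a new example and checks whether the returned list contains its output.

For a pseudorandom $g$, this succeeds with probability at least $9/16$. For a random $g$, the new block has been evaluated before with probability at most $1/8$. Otherwise the list contains its output with probability at most $k/q\le1/8$. So the success probability is at most $1/4$, which contradicts pseudorandomness. □

In particular, there is no learner whose running time is polynomial in $k$ as well.

### 6.2. The teacher must not guess

Our teacher reports when an input has no output. One might hope that any answer would do on such inputs, since the learner is not tested on them. This is false.

**Proposition 3.** *Suppose that translation queries are answered by an arbitrary total function that extends the target. Under the same assumption, functional transducers then have no polynomial learner.*

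**Proof:** Inputs consist of $\lambda$ groups, each of $p$ blocks of $\lambda$ bits. Choose $a_1,\dots,a_\lambda\in\mathbb F_2^\lambda$ uniformly and independently. Group $i$ *passes* if all its blocks have the same inner product with $a_i$. The target outputs a bit $c$ if every group passes and $F_g$ yields $c$ on every group. Otherwise it is undefined. It has polynomially many states.

If some group has the form $x^p$, the teacher answers $g(x)$ for the first such group. On other inputs, it gives the target's output if there is one, and $0$ otherwise. This extends the target. Examples are the inputs $x^{\lambda p}$ for uniform $x$, with output $g(x)$.

With an oracle for $g$, simulate this teacher by answering $0$ whenever no group has the form $x^p$. The simulated dialogue is independent of the $a_i$. On any query of this kind, all groups pass with probability at most $2^{-\lambda}$. So the simulation is faithful except with negligible probability.

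A learner with $\varepsilon=\delta=1/4$ would thus predict $g$ at a random point with probability at least $9/16-o(1)$. For a random function, this probability is at most $1/2+o(1)$. □

## 7. Conclusion

We have shown that a bound on the number of outputs makes nondeterministic transducers learnable on their domain:

- no determinism, unambiguity, totality or description of the domain is needed;
- yes/no questions suffice for annotations;
- the number of examples and queries has exponent $\Theta(k)$ for $k$ outputs, where the lower bound is cryptographic.

Two questions remain open. Theorem 2 gives only quasi-polynomial time on trees of unbounded Strahler number, and we do not know whether polynomial time is possible there. Our guarantees also refer to random examples. We have not obtained a polynomial bound for exact learning from adversarial counterexamples.

## A. Computing the decoders in polynomial time

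We check that Section 3 can be carried out in the bit model, for fixed $K$.

*Lemma 1.* The unknowns are the off-diagonal entries of $G$ outside the conflicts, so the required zeros are exact. The feasible set is convex, and its coordinates lie in $[-1,1]$. If $E_j\neq\emptyset$, it contains the cube of half-side $1/(4|E_j|)$ around $(G^*+I)/2$. Gaussian elimination provides a separation oracle. The ellipsoid method therefore finds a rational feasible point in polynomial time (Grötschel, Lovász, & Schrijver, 1988).

*Lemma 2.* In $\mathcal H_j$, use the basis consisting of $\sqrt{2n}\,h_j$ and the vectors $u_e$. Its Gram matrix is rational. The tensor space has dimension $\prod_j(|E_j|+1)$, and the projections $P_y$ are rational matrices of polynomial bit size.

Up to the common factor $(2n)^{-K/2}$, all vectors in Lemma 2 are rational. They arise from at most $m$ multiplications by the fixed matrices $P_y$ and $I-P_y$, so they have polynomial bit size. The comparisons of squared norms are exact.

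*Lemma 4.* Gram–Schmidt orthogonalization is rational up to the final normalization. So the matrices $A_s$ can be computed in an orthonormal basis to polynomially many bits.

Exact eigenvectors are unnecessary. Jacobi rotations find, in polynomial time, an orthonormal basis in which the off-diagonal part of $S$ has norm at most $\theta/4$. Keep the basis vectors whose diagonal entries, computed to within $\theta/4$, exceed $\theta/2$. There are at most $4T/\theta$ of them, and $q^{\mathsf T}Sq\le\theta\|q\|^2$ on their orthogonal complement. The proof uses nothing more.

## References

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 87–106.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences*, 50, 336–355.

Barrington, D. A. (1989). Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 150–164.

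Beimel, A., Bergadano, F., Bshouty, N. H., Kushilevitz, E., & Varricchio, S. (2000). Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 506–530.

Beros, A., & de la Higuera, C. (2014). A canonical semi-deterministic transducer. arXiv:1405.2476.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24, 377–380.

Boiret, A., Lemay, A., & Niehren, J. (2012). Learning rational functions. In *Developments in Language Theory*.

Bollig, B., Habermehl, P., Kern, C., & Leucker, M. (2009). Angluin-style learning of NFA. In *IJCAI*.

Bshouty, N. H. (1995). Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123, 146–153.

Carme, J., Gilleron, R., Lemay, A., & Niehren, J. (2007). Interactive learning of node selecting tree transducer. *Machine Learning*, 66, 33–67.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

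Laumen, J., Snel, L., & Vaandrager, F. (2026). An L# based algorithm for active learning of minimal separating automata. arXiv:2605.15294.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1–7.

Mallat, S., & Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing*, 41, 3397–3415.

Mendoza-Drosik, A. (2020). Nondeterministic functional transducer inference algorithm. arXiv:2011.05710.

Naor, M., & Reingold, O. (2004). Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51, 231–262.

Niehren, J., Champavère, J., Lemay, A., & Gilleron, R. (2013). Query induction with schema-guided pruning strategies. *Journal of Machine Learning Research*, 14, 927–964.

Oncina, J., García, P., & Vidal, E. (1993). Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15, 448–458.

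Pitt, L., & Warmuth, M. K. (1990). Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41, 430–467.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, 27, 1134–1142.

Vilar, J. M. (1996). Query learning of subsequential transducers. In *International Colloquium on Grammatical Inference*.
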